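# Bargaining-based Data Offloading with Overlapping Negotiations: A Local Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Iosifidis, Huang, Tassiulas and Li solved the bargaining between a mobile network operator (MNO) and many access point owners (APOs) under two protocols, sequential and concurrent. We ask what happens when negotiations overlap only in part, so that the protocol is an arbitrary partial order. We keep the offloading amounts fixed and use bilateral Nash bargaining with passive beliefs. Whenever an equilibrium has agreement at every history, the MNO's payoff is the expected welfare under Shearer's signed measure from the Lovász local lemma, with bargaining powers in place of failure probabilities. A protocol secures all agreements for every monotone welfare function, with none that the MNO wants to abandon, if and only if the powers satisfy Shearer's condition. For convex serving costs and equal powers, we list all round-by-round protocols that guarantee agreement. We also give convex-cost instances in which both classical protocols leave the MNO about half of the welfare, while three rounds leave it almost all.

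## I. Introduction

### A. Background and Motivations

An MNO that offloads traffic to third-party access points must settle a payment with each owner. These negotiations are coupled, because the value of one access point depends on which others are leased. Gao et al. [1] showed that their timing therefore matters. An APO earns at least as much under sequential bargaining as under concurrent bargaining, and the MNO prefers the latter.

An operator with many APOs and a few negotiating teams may use neither protocol. It may work in rounds, or open a new negotiation whenever an old one closes. This raises two issues:

- *Technical issue:* Which schedules of overlapping negotiations still guarantee that every useful access point is leased?
- *Economic issue:* How does the schedule divide the benefit, and does the division lie between those of the two classical protocols?

The sequential solution in [1] offers a hint. Each APO is paid as though every later negotiation failed independently with a "virtual" probability of 1/2, although none fails. We identify these virtual probabilities for a general schedule. They can be negative, and their signs settle both issues.

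### B. Contributions

A protocol is a partial order recording which negotiations observe which others. Throughout, offloading amounts are fixed, beliefs are passive, equilibria are pure, and ties are resolved in favor of agreement. Our results are as follows.

- **Bargaining solution.** For every protocol, we determine when an equilibrium with agreement at every history exists, and give its payoffs in closed form (Theorem 1). Both solutions of [1] are special cases.
- **A local lemma for bargaining.** For all monotone welfare functions, such an equilibrium exists and resists every walk-away by the MNO exactly under Shearer's condition (Theorem 2). For protocols repeated arbitrarily often, this condition is necessary even for agreement under submodular welfare (Theorem 3).
- **Convex serving costs.** In the cost model of [1], we classify the round-by-round protocols that guarantee agreement at equal powers (Theorem 4). We also characterize the cost functions for which every protocol of a given depth does so (Theorem 5).
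- **Protocol effect.** Among protocols that guarantee agreement for all convex costs, concurrent bargaining is best for the MNO. On particular instances, however, three rounds give it almost twice as much (Properties 2 and 4).

Section II reviews the literature, and Section III gives the model. Sections IV and V treat a small example and the general case. Section VI gives numerical examples, and Section VII concludes. Proofs are in the Appendix.

## II. Literature Review

### A. One-to-Many Bargaining

Our starting point is [1]. Yu, Cheung and Huang [2] developed its sequential protocol for Wi-Fi deployment, including the choice of sequence. The concurrent protocol is the "Nash-in-Nash" solution of Horn and Wolinsky [3]. Collard-Wexler, Gowrisankaran and Lee [4] gave it a strategic foundation, and our walk-away requirement follows their concern with dropping several agreements at once.

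Münster and Reisinger [5] compare sequential and simultaneous timing under externalities. Krasteva and Yildirim [6] compare confidential and public negotiations. Xu and Zhu [7] optimize the number of parallel negotiations in a single window.

The closest work in form is by Hinnosaar [8]. There, sellers of complementary inputs post prices on an acyclic, transitive network of observations. His equilibrium formula counts paths in the network, and he assumes monotonicity up to an order equal to its depth. We use the same information structure for bargaining. To our knowledge, the bargaining solution on a general partial order and its link to the local lemma are new.

### B. The Lovász Local Lemma

Shearer [9] found the exact condition under which events with given probabilities and a given dependency graph can always be avoided together. Scott and Sokal [10] developed its relation to the independence polynomial. The threshold for powers of a path is also known [11], [12]. The same polynomial appears in hat-guessing games [13]. Our Lemma 1 and the constant in Theorem 3(b) come from this literature, and we include their short proofs for completeness.

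## III. System Model

### A. System Description

One MNO bargains with a set $\mathcal N=\{1,\dots,N\}$ of APOs. APO $n$ has bargaining power $\beta_n\in(0,1)$, and [1] takes $\beta_n=1/2$. We write $\beta^K=\prod_{k\in K}\beta_k$ and $R+n=R\cup\{n\}$.

Let $W(R)$ be the social welfare when exactly the negotiations in $R$ *fail*, with $W(\mathcal N)=0$. The marginal welfare of APO $n\notin R$ is
$$\Delta_n(R)=W(R)-W(R+n).$$
We consider three classes, $\mathcal W_{\rm off}\subseteq\mathcal W_{\rm sub}\subseteq\mathcal W_{\rm mon}$.

- *Monotone welfare*, $\mathcal W_{\rm mon}$: all $\Delta_n(R)\ge0$.
- *Submodular welfare*, $\mathcal W_{\rm sub}$: in addition, $\Delta_n(R)$ is nondecreasing in $R$.
- *Offloading welfare*, $\mathcal W_{\rm off}$: the monotone functions of the form

$$W(R)=C\big(b_0+y(\mathcal N)\big)-C\big(b_0+y(R)\big)-\sum_{n\notin R}c_n. \tag{1}$$

In (1), the serving cost $C$ is strictly increasing and convex on $[0,\infty)$, and $b_0\ge0$ is the load that is never offloaded. APO $n$ removes a load $y_n>0$ at a cost $c_n\ge0$, and $y(R)=\sum_{n\in R}y_n$.

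This is the welfare of [1] with the offloading amounts held at their socially optimal values, as in the payment analysis there. Any $b_0$ and $y$ with $c_n=0$ arise from access points with zero cost and ample capacity. Some of our examples use a cost with one kink, which can be rounded off without changing the conclusion.

### B. Protocol Modeling

A *protocol* is a strict partial order $\prec$ on $\mathcal N$. Here $i\prec n$ means that negotiation $n$ observes whether negotiation $i$ succeeded. For example, $i$ may close before $n$ opens. Let
$$P_n=\{i:i\prec n\},\qquad F_n=\{k:n\prec k\}$$
be the predecessors and followers of $n$. Two incomparable negotiations *overlap*, and such pairs form the *overlap graph*. A *chain* is a possibly empty set of pairwise comparable APOs.

In a *round protocol*, the APOs are split into consecutive rounds, and each observes exactly the earlier rounds. Sequential bargaining has $N$ rounds, and concurrent bargaining has one. In the *pipeline with lag* $d\ge1$, we have $i\prec n$ exactly when $n-i>d$.

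### C. Equilibrium

A *history* of $n$ is the set $H\subseteq P_n$ of its failed predecessors. Earlier payments are sunk and are not part of a history. A *profile* assigns to each $(n,H)$ a decision, agree or fail, and a net payoff $\pi_n(H)$ for the APO, which is zero under failure. The MNO's payoff at failure set $R$ is
$$U(R)=W(R)-\sum_{k\notin R}\pi_k(R\cap P_k).$$

Beliefs are passive. At history $H$, the bargainers in negotiation $n$ take the outcomes in $P_n$ as given and expect every other negotiation to follow the profile. This is the usual reading of concurrent bargaining, with one delegate of the MNO per negotiation. Let $R^+$ and $R^-$ be the resulting failure sets if $n$ agrees and if it fails. The joint surplus is
$$\sigma_n(H)=U(R^+)+\pi_n(H)-U(R^-).$$
By transitivity, nobody outside $F_n+n$ observes a member of $F_n+n$. Hence all payoffs except those of followers cancel from $\sigma_n(H)$.

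**Definition 1 (Equilibrium).** A profile is an equilibrium if, at every history, negotiation $n$ agrees exactly when $\sigma_n(H)\ge0$, and then $\pi_n(H)=\beta_n\sigma_n(H)$. It is *complete* if every negotiation agrees at every history.

Thus each pair adopts the weighted Nash bargaining solution (NBS).

**Definition 2 (Efficiency and Stability).** A protocol is *efficient* for a class if every $W$ in the class has an equilibrium in which no negotiation fails on the path of play. It is *stable* for the class if every such $W$ has a complete equilibrium with $U(R)\le U(\emptyset)$ for all $R$.

Stability means that the MNO cannot gain by ordering any set of its delegates to walk away, even after accounting for the effect on later payments.

## IV. A Simple Three-APO Bargaining

### A. Shearer's Measure

For $T\subseteq V\subseteq\mathcal N$, define
$$Z(V)=\sum_{\text{chains }K\subseteq V}(-1)^{|K|}\beta^K,\qquad \mu_V(T)=\sum_{\substack{\text{chains }K\\ T\subseteq K\subseteq V}}(-1)^{|K|-|T|}\beta^K,$$
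and write $E_V[h]=\sum_{T\subseteq V}\mu_V(T)h(T)$. Chains are the independent sets of the overlap graph. So $Z$ is its independence polynomial at $-\beta$, and $\mu_V$ is Shearer's signed measure.

**Definition 3.** A set $V$ satisfies *Shearer's condition* if $Z(V')\ge0$ for all $V'\subseteq V$.

With strict inequalities, this is the exact criterion for the local lemma [9], [10].

**Lemma 1 (Shearer's Measure).**

(a) *For $K\subseteq V$, $E_V[\mathbf 1\{K\subseteq T\}]$ is $\beta^K$ if $K$ is a chain, and $0$ otherwise. In particular, $\mu_V$ has total mass $1$.*

(b) *If $V'\subseteq V$ and $h$ depends only on $T\cap V'$, then $E_V[h]=E_{V'}[h]$. In particular, $\{T\cap V'=\emptyset\}$ has mass $Z(V')$.*

(c) *If $V_1,V_2$ are disjoint and no member of one overlaps a member of the other, then $\mu_{V_1\cup V_2}$ is the product of $\mu_{V_1}$ and $\mu_{V_2}$.*

(d) *The measure $\mu_V$ is supported on chains. It is nonnegative if and only if $V$ satisfies Shearer's condition.*

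### B. Three-APO Bargaining

Let $1\prec3$, and let negotiation 2 overlap both. Give all APOs power $\beta$, and suppose that all three are essential: $W(R)=\mathbf 1\{R=\emptyset\}$.

In the complete equilibrium, APO 2 receives $\beta$. APO 3 receives $\beta$ if APO 1 has agreed, and $0$ otherwise. The surplus in negotiation 1 is therefore $1-\beta$, and the MNO keeps
$$1-2\beta-\beta(1-\beta)=1-3\beta+\beta^2=Z(\mathcal N).$$
The MNO prefers to abandon all three negotiations exactly when Shearer's condition fails.

## V. Bargaining under a General Protocol

### A. Payoff Profile under the NBS

For $A$ disjoint from $F_n+n$, define the *virtual marginal welfare*
$$\bar\Delta_n(A)=E_{F_n}\big[\Delta_n(A\cup T)\big].$$

**Lemma 2 (Backward Induction).** *Call APO $k$ regular in a profile if it agrees and receives $\beta_k\sigma_k$ at every history.*

(a) *If all followers of $n$ are regular, then $\sigma_n(H)=\bar\Delta_n(R^+)$.*

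(b) *If all APOs are regular, then $U(\emptyset)=E_{\mathcal N}[W]$.*

**Theorem 1 (Partial-Order Bargaining Solution).** *A complete equilibrium exists if and only if $\bar\Delta_n(H)\ge0$ for all $n$ and $H\subseteq P_n$. Its payoffs are*
$$\pi_n(H)=\beta_n\bar\Delta_n(H),\qquad U(\emptyset)=E_{\mathcal N}[W].$$
*If $\bar\Delta_n(A)\ge0$ for all $n$ and all $A$ disjoint from $F_n+n$, there is no other equilibrium.*

Under sequential bargaining, $\mu$ is a product of Bernoulli laws, and $\beta_n=1/2$ gives the payoffs in Theorem 1 of [1]. Under concurrent bargaining, $F_n=\emptyset$, which gives those in Theorem 2 of [1]. The order invariance in [1] also extends at once.

**Property 1 (Invariance to Order Changing).** *In a complete equilibrium, the MNO's payoff depends on the protocol only through the overlap graph.*

### B. Efficiency and Stability

We attach *test families* of subsets of $F_n$ to each welfare class:

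- for $\mathcal W_{\rm mon}$, all families;
- for $\mathcal W_{\rm sub}$, the families closed under taking supersets;
- for $\mathcal W_{\rm off}$, the families $\{T:y(T)>\tau\}$ with nonnegative weights $y$ and real $\tau$.

**Lemma 3 (Efficiency Test).** *A protocol is efficient for one of these classes if and only if $\mu_{F_n}(\mathcal T)\ge0$ for every $n$ and every test family $\mathcal T$ of that class. In that case each $W$ in the class has a unique equilibrium, and it is complete.*

#### B.1) General Protocols

**Theorem 2 (Local Lemma for Bargaining).**

(a) *A protocol is efficient for $\mathcal W_{\rm mon}$ if and only if every $F_n$ satisfies Shearer's condition.*

(b) *It is stable for $\mathcal W_{\rm mon}$ if and only if $\mathcal N$ satisfies Shearer's condition.*

In other words, a protocol is stable for all monotone welfare exactly when its virtual probabilities are true probabilities. At $\beta_n=1/2$, this holds exactly when each negotiation overlaps at most one other. Indeed, a connected triple has $Z\le-1/4$, while a single APO has $Z=1/2$ and an overlapping pair has $Z=0$.

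Submodularity allows some violations of Shearer's condition, but not recurring ones. A *repetition* of a protocol runs finitely many copies one after another, on new APOs with the same powers. Its welfare function may couple the copies.

**Theorem 3 (Long Protocols).**

(a) *The following are equivalent: every repetition is efficient for $\mathcal W_{\rm sub}$; every repetition is stable for $\mathcal W_{\rm mon}$; the original protocol satisfies Shearer's condition.*

(b) *With a common power $\beta$, the pipeline with lag $d$ is efficient for $\mathcal W_{\rm sub}$ for every $N$ if and only if*
$$\beta\le \frac{d^d}{(d+1)^{d+1}}.$$
*In that case it is also stable for $\mathcal W_{\rm mon}$.*

Sequential bargaining is stable at all powers. Delaying each announcement by one step lowers the admissible power in long pipelines to $1/4$.

#### B.2) Convex Serving Costs

**Theorem 4 (Round Protocols).** *Let all $\beta_n=1/2$. In a round protocol, disregard the first round and all rounds of size at most two. The protocol is efficient for $\mathcal W_{\rm off}$ if and only if what remains is one of the following:*

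(a) *at most one round;*

(b) *two rounds with sizes $\{3,3\}$, $\{3,4\}$, $\{3,5\}$, $\{3,6\}$ or $\{4,4\}$;*

(c) *three rounds, each of size $3$.*

*The same list characterizes efficiency for $\mathcal W_{\rm sub}$.*

We can also fix the cost and vary the protocol. The *depth* of a protocol is the size of its longest chain. Write $\delta_yC(b)=C(b+y)-C(b)$.

**Theorem 5 (Depth and Higher-Order Convexity).** *Fix a serving cost $C$, a common power $\beta$, and an integer $h\ge2$. All protocols of depth at most $h$, on any number of APOs, are efficient for the offloading instances with cost $C$ if and only if*
$$\delta_{y_1}\cdots\delta_{y_j}C(b)\ge0\qquad\text{for all }2\le j\le h,\ b\ge0,\ y_1,\dots,y_j>0.$$

Thus every protocol is efficient for $C(b)=e^b$, and for $C(b)=b^\alpha$ with a positive integer $\alpha$. For non-integer $\alpha>1$, the first negative derivative of $b^\alpha$ has order $\lceil\alpha\rceil+1$. Agreement can then fail with that many rounds, and not with fewer.

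### C. Protocol Effect

The "concurrently moving tragedy" of [1] extends to all efficient protocols.

**Property 2 (Optimality of Concurrent Bargaining).** *If a protocol is efficient for $\mathcal W_{\rm off}$, then on every offloading instance each APO earns at least its concurrent payoff. Hence the MNO earns at most its concurrent payoff.*

Hiding a single outcome need not help the MNO. Suppose that $i\prec j$ with no APO between them, and delete this one relation. Let $V$ be the set of other APOs that overlap neither $i$ nor $j$.

**Property 3 (Value of Secrecy).** *Consider welfare functions for which both protocols have complete equilibria. The deletion changes the MNO's payoff by*
$$\beta_i\beta_j\,E_V\big[\Delta_i(T+j)-\Delta_i(T)\big]. \tag{2}$$
*If $V$ satisfies Shearer's condition, this is nonnegative for every such $W\in\mathcal W_{\rm sub}$. Otherwise it is negative for some such $W\in\mathcal W_{\rm off}$.*

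An MNO that tailors the protocol to its own cost function can exploit negative virtual probabilities.

**Property 4 (Almost Full Extraction).** *Let all $\beta_n=1/2$, and let $\varepsilon>0$. There is an offloading instance with identical APOs in which sequential and concurrent bargaining each give the MNO at most a share $1/2+\varepsilon$ of the welfare, while a three-round protocol gives it at least $1-\varepsilon$. That protocol has a unique equilibrium, which is complete and admits no profitable walk-away.*

## VI. Numerical Examples

Take $N=100$, $\beta_n=1/2$, unit loads, $b_0=c_n=0$, and $C(b)=\max\{2b,4b-1\}$. Then $W(R)=4(N-|R|)-\mathbf 1\{R=\emptyset\}$, so the maximum welfare is $399$. We have
$$\bar\Delta_n(A)=4-\mathbf 1\{A=\emptyset\}Z(F_n),\qquad E_{\mathcal N}[W]=200-Z(\mathcal N).$$
A round of size $b$ contributes a factor $1-b/2$ to $Z$. This gives the following exact values.

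| Round sizes | $Z(\mathcal N)$ | MNO's payoff |
|---|---|---|
| $1,\dots,1$ (sequential) | $2^{-100}$ | $200-2^{-100}$ |
| $100$ (concurrent) | $-49$ | $249$ |
| $88,6,6$ | $-172$ | $372$ |
| $50,50$ | $576$ | $-376$ |
| $87,6,7$ | $-212.5$ | no equilibrium with all agreements |

With rounds $(88,6,6)$, an APO earns $0$, $3$ or $3/2$ according to its round. The first movers do worst, in contrast to the early-mover advantage of [1]. Moving one APO from the first round to the last destroys full agreement. With two equal rounds every negotiation succeeds, but the MNO would rather not bargain at all.

## VII. Conclusions

Protocols between sequential and concurrent bargaining need not give payoffs between those of the two. Their complete equilibria are governed by Shearer's measure, and stability for all monotone welfare is exactly Shearer's condition.

Several questions remain. We have not described the equilibria that replace full agreement when it is impossible, nor allowed the offloading amounts to respond to the history. For the smaller class $\mathcal W_{\rm off}$, Theorem 3(b) gives only a sufficient condition, and we do not know the exact pipeline threshold.

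## Appendix: Proofs

Write $e_K(T)=\mathbf 1\{K\subseteq T\}$. These functions form a basis for the functions of $T$, so a linear identity may be checked on them alone.

### A. Proof for Lemma 1 in Section IV

Exchanging sums gives
$$E_V[e_K]=\sum_{\text{chains }L:\,K\subseteq L\subseteq V}\beta^L\sum_{T:\,K\subseteq T\subseteq L}(-1)^{|L|-|T|}.$$
The inner sum vanishes unless $L=K$, which proves (a). Parts (b) and (c) follow by checking them on the basis, and $\mu_{V'}(\emptyset)=Z(V')$.

If $T$ is not a chain, then $\mu_V(T)=0$. Otherwise $\mu_V(T)=\beta^TZ(V_T)$, where $V_T$ consists of the members of $V\setminus T$ comparable with all of $T$. So Shearer's condition implies $\mu_V\ge0$. The converse follows from (b). ∎

### B. Proof for Lemma 2 in Section V-A

*Step I: An identity.* For every set $F$ and every function $h$ on its subsets,
$$E_F[h]=h(\emptyset)-\sum_{k\in F}\beta_k\,E_{F\cap P_k}\big[h(T)-h(T+k)\big]. \tag{3}$$
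For $h=e_\emptyset$, both sides equal $1$. For $h=e_K$ with $K\ne\emptyset$, the term of $k$ is nonzero only if $K$ is a chain with last element $k$. That term then contributes $\beta^K$ to the right side. This proves (3).

*Step II: Beliefs of the followers.* For (a), let $A=R^+$. Since followers always agree, $A$ is disjoint from $F_n+n$, and $R^-=A+n$. Take $F=F_n$ and $B\in\{A,A+n\}$. For (b), take $F=\mathcal N$ and $B=\emptyset$. In either case nobody outside $F$ observes a member of $F$.

Fix $k\in F$ and $T\subseteq F\cap P_k$. We claim that at history $(B\cup T)\cap P_k$, negotiation $k$ expects the failure set $B\cup T$ if it agrees, and $(B\cup T)+k$ if it fails.

Inside $F$, this follows from regularity. Outside $F$, which matters only in (a), the members of $P_k$ are fixed as in $B$. The remaining APOs lie outside $P_n+n$, because $P_n+n\subseteq P_k$. They therefore follow the profile both in the construction of $B$ and in the expectation of $k$. Induction along a linear extension of $\prec$ shows that their outcomes coincide.

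*Step III: Averaging.* For $T\subseteq F$, put
$$p_k(T)=\pi_k\big((B\cup T)\cap P_k\big),\qquad u_B(T)=W(B\cup T)-\sum_{k\in F\setminus T}p_k(T).$$
The payoffs of APOs outside $F$ do not depend on $T$. So for $T\subseteq F\cap P_k$, Step II shows that the surplus of $k$ is $u_B(T)+p_k(T)-u_B(T+k)$. Regularity gives
$$\beta_k\big[u_B(T)-u_B(T+k)\big]=(1-\beta_k)p_k(T).$$
Substituting in (3),
$$E_F[u_B]=u_B(\emptyset)-\sum_{k\in F}(1-\beta_k)E_{F\cap P_k}[p_k].$$
On the other hand, $p_k$ depends only on $T\cap P_k$, and $k$ overlaps no member of $P_k$. The definition of $u_B$ and Lemma 1(b,c) give
$$E_F[u_B]=E_F[W(B\cup T)]-\sum_{k\in F}(1-\beta_k)E_{F\cap P_k}[p_k].$$
Hence $u_B(\emptyset)=E_F[W(B\cup T)]$. This proves (b). Part (a) follows from $\sigma_n(H)=u_A(\emptyset)-u_{A+n}(\emptyset)$. ∎

### C. Proof for Theorem 1 in Section V-A

Prescribe agreement everywhere. Since $\sigma_n$ involves only followers' payoffs, the equations $\pi_n=\beta_n\sigma_n$ determine all payoffs uniquely by backward induction. In this profile $R^+=H$, so Lemma 2 gives $\sigma_n(H)=\bar\Delta_n(H)$ and the stated payoffs. The profile is an equilibrium exactly when all these surpluses are nonnegative.

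Now suppose that all $\bar\Delta_n(A)\ge0$, and take any equilibrium. If the followers of $n$ are regular, Lemma 2 shows that $n$ is regular too. By backward induction the equilibrium is complete. ∎

The same induction, restricted to $F_n$, gives a criterion that we use below.

**Breakdown criterion.** *Suppose that $\bar\Delta_k\ge0$ identically for every $k\in F_n$, and that $\bar\Delta_n(\emptyset)<0$. Then no equilibrium has all agreements on the path of play.*

Indeed, in such an equilibrium the followers of $n$ would be regular, and $R^+=\emptyset$ at the empty history. Thus $\sigma_n(\emptyset)<0$, and $n$ would fail.

### D. Proof for Lemma 3 in Section V-B

*Sufficiency.* The function $T\mapsto\Delta_n(A\cup T)$ is nonnegative, so it is a nonnegative combination of the indicators of its superlevel sets. These sets are test families for the class of $W$. For $\mathcal W_{\rm off}$, this holds because convexity makes the marginal a nondecreasing function of $y(T)$. Hence all $\bar\Delta_n(A)\ge0$, and Theorem 1 applies.

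*Necessity.* Choose a $\prec$-maximal $n$ having a test family $\mathcal T$ of negative mass. Its followers pass the test, so their virtual marginals are nonnegative for every $W$ in the class. By the breakdown criterion, it suffices to find $W$ in the class with $\bar\Delta_n(\emptyset)<0$. Fix $0<\varepsilon<-\mu_{F_n}(\mathcal T)$.

For $\mathcal W_{\rm mon}$ and $\mathcal W_{\rm sub}$, let $g(R)=\mathbf 1\{R\cap F_n\in\mathcal T\}$ and $W(R)=\ell(\mathcal N)-\ell(R)$, where
$$\ell(R)=\varepsilon|R|+|R\setminus\{n\}|^2+\mathbf 1\{n\in R\}\,g(R).$$
Then $\Delta_n=\varepsilon+g$, so $\bar\Delta_n(\emptyset)<0$. For $k\ne n$,
$$\Delta_k(R)=\varepsilon+2|R\setminus\{n\}|+1+\mathbf 1\{n\in R\}\big(g(R+k)-g(R)\big)>0.$$
So $W$ is monotone. If $g$ is nondecreasing, the last term lies in $\{0,1\}$. Adding $n$ to $R$ then cannot lower $\Delta_k$, and adding any other APO raises it by at least $1$. So $W$ is submodular.

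For $\mathcal W_{\rm off}$, write $\mathcal T=\{T:y(T)>\tau\}$. After a small increase of $\tau$ and a smaller perturbation of $y$, we may assume that all weights are positive and no $y(T)$ equals $\tau$. Use these weights as the loads on $F_n$. Choose $0<y_n<\min_T|y(T)-\tau|$, and give the other APOs any positive loads. Take $b_0=0$, zero APO costs, and $C(b)=\varepsilon b+(b-\tau)^+$. For $T\subseteq F_n$,
$$\Delta_n(T)=y_n\big(\varepsilon+\mathbf 1\{T\in\mathcal T\}\big),$$
so again $\bar\Delta_n(\emptyset)<0$. ∎

### E. Proof for Theorem 2 in Section V-B

Part (a) follows from Lemma 3 and Lemma 1(d).

For (b), suppose first that $Z(V)<0$ for some $V$. The welfare $W(R)=\mathbf 1\{R\cap V=\emptyset\}$ is monotone. If it has a complete equilibrium, then $U(\emptyset)=Z(V)<0=U(\mathcal N)$. So the protocol is not stable.

Conversely, suppose that $\mathcal N$ satisfies Shearer's condition, and let $W$ be monotone. A complete equilibrium exists by (a) and Lemma 3. We claim that for every set $R$ and every chain $T$,
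$$W(R)-W(T)\le\sum_{n\in T\setminus R}\Delta_n\big((R\cap P_n)\cup(T\cap F_n)\big). \tag{4}$$

Write $T=\{t_1\prec\dots\prec t_m\}$. Put $X_i=(R\cap P_{t_i})\cup\{t_i,\dots,t_m\}$ for $i\le m$, and $X_{m+1}=R$. Since $X_{i+1}\supseteq X_i\setminus\{t_i\}$,
$$W(X_{i+1})-W(X_i)\le\Delta_{t_i}(X_i\setminus\{t_i\}).$$
If $t_i\in R$, then $X_{i+1}\supseteq X_i$, and the left side is at most $0$. Also $X_1\supseteq T$, so $W(X_1)\le W(T)$. Summing over $i$ proves (4).

By Lemma 1(d), $\mu_{\mathcal N}$ is a probability measure on chains. Averaging (4) over it, and using Lemma 1(b,c) and Theorem 1, gives
$$W(R)-U(\emptyset)\le\sum_{n\notin R}\beta_n\bar\Delta_n(R\cap P_n)=\sum_{n\notin R}\pi_n(R\cap P_n).$$
This says that $U(R)\le U(\emptyset)$. ∎

### F. Proof for Theorem 3 in Section V-B

(a) The function $Z$ is multiplicative across copies, so Shearer's condition passes to every repetition. Theorem 2 then gives stability for $\mathcal W_{\rm mon}$, which implies efficiency for $\mathcal W_{\rm sub}$.

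Suppose instead that $Z(V)=-z<0$. Use $q+2$ copies. Let $n$ belong to the first, and let $V_0,\dots,V_q$ be the copies of $V$ in the others. Consider the family of sets $T\subseteq F_n$ that meet $V_0$ or meet each of $V_1,\dots,V_q$. It is closed under supersets. By Lemma 1(b,c), its mass is
$$(1+z)-z(1+z)^q,$$
which is negative for large $q$. By Lemma 3, this repetition is not efficient for $\mathcal W_{\rm sub}$.

(b) Let $\rho=d/(d+1)$, so the stated threshold is $\rho^d(1-\rho)=\max_{0\le r\le1}r^d(1-r)$. We use the standard ratio argument; see [12, Prop. 7].

Suppose that $\beta\le\rho^d(1-\rho)$. For nonempty $V$, let $V'$ be $V$ without its largest element $v$, and let $V''=V\cap P_v$. Then $Z(V)=Z(V')-\beta Z(V'')$. We show by induction on $|V|$ that $Z(V)\ge\rho Z(V')>0$. The set $V''$ arises from $V'$ by deleting at most $d$ largest elements, so $Z(V'')\le\rho^{-d}Z(V')$. Hence
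$$Z(V)\ge(1-\beta\rho^{-d})Z(V')\ge\rho Z(V').$$
Theorem 2 now gives stability, and so efficiency.

Suppose that $\beta>\rho^d(1-\rho)$. Put $z_m=Z(\{1,\dots,m\})$, with $z_m=1$ for $m\le0$. For $m\ge1$ we have $z_m=z_{m-1}-\beta z_{m-d-1}$. A first zero would be followed by a negative term, so if no term is negative, all are positive. In that case the ratios $r_m=z_m/z_{m-1}$ satisfy
$$r_m=1-\frac{\beta}{r_{m-1}\cdots r_{m-d}}\qquad(m\ge1).$$
They are nonincreasing by induction, and positivity gives $r_{m-1}\cdots r_{m-d}>\beta$. They therefore converge to some $r\in(0,1]$ with $\beta=r^d(1-r)$, a contradiction.

So some $z_m<0$. A long pipeline contains arbitrarily many translates of $\{1,\dots,m\}$ inside $F_1$, at mutual distances greater than $d$. The construction in (a) applies to them. ∎

### G. Proof for Theorem 4 in Section V-B

For a round of size $b$, the measure gives mass $1/2$ to each singleton and $1-b/2$ to the empty set. The measure $\mu_{F_n}$ is the product of these measures over the rounds after that of $n$. The pairs in (b) are exactly the $a,b\ge3$ with $(a-2)(b-2)\le4$.

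*Sufficiency for $\mathcal W_{\rm sub}$.* Rounds of size at most two have nonnegative measures, and fixing their outcomes leaves a family closed under supersets. We may therefore discard them. The list in the theorem is closed under deleting rounds. By Lemma 3, it remains to show that for each listed case, every superset-closed family $\mathcal T$ has nonnegative mass. If $\emptyset\in\mathcal T$, its mass is $1$, so assume $\emptyset\notin\mathcal T$.

With at most one round, all nonempty chains have positive mass.

With two rounds of sizes $a$ and $b$, suppose that $\mathcal T$ contains $s$ singletons of the first and $t$ of the second. These have masses $(2-b)/4$ and $(2-a)/4$ each. The family also contains at least $sb+ta-st$ two-element chains, of mass $1/4$ each. Its mass is thus at least
$$\frac{2s+2t-st}{4}=1-\frac{(s-2)(t-2)}4.$$
The left side is nonnegative if $\min(s,t)\le2$. Otherwise $(s-2)(t-2)\le(a-2)(b-2)\le4$.

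With three rounds of size $3$, a chain $T$ has mass $(-1)^{3-|T|}/8$. Let $f_i$ count the chains of size $i$ outside $\mathcal T$. These chains are closed under subsets. Each triple contains three pairs, and each pair lies in at most three triples, so $f_3\le f_2$. Also $f_1\le9$. The complement of $\mathcal T$ therefore has mass $(-1+f_1-f_2+f_3)/8\le1$, as required.

*Necessity for $\mathcal W_{\rm off}$.* Take $n$ in the first round. Give weight $1$ to selected APOs in later rounds, and weight $0$ to the rest. Selecting $b$ APOs from one round contributes weight $1$ with mass $b/2$, and weight $0$ with mass $1-b/2$. Every protocol outside the list falls under one of three cases.

- There are two remaining rounds with $(a-2)(b-2)>4$. Select both. The family $\{y(T)\ge1\}$ has mass $1-(a-2)(b-2)/4<0$.
- There are three remaining rounds, not all of size $3$. Select $3$, $3$ and $4$ APOs. The family $\{y(T)\ge2\}$ has mass $\frac94+3+3-9=-\frac34$.
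- There are at least four remaining rounds. Select $3$ APOs in each of four. The family $\{y(T)\ge3\}$ has mass $(\frac32)^4+4(\frac32)^3(-\frac12)=-\frac{27}{16}$.

Lemma 3 excludes efficiency in each case. Since $\mathcal W_{\rm off}\subseteq\mathcal W_{\rm sub}$, both characterizations follow. ∎

### H. Proof for Theorem 5 in Section V-B

Put $\delta_K=\prod_{k\in K}\delta_{y_k}$. Every function $\phi$ satisfies $\phi(b+y(T))=\sum_{K\subseteq T}\delta_K\phi(b)$. Applying this to $\delta_{y_n}C$ and using Lemma 1(a) gives
$$\bar\Delta_n(A)=\Delta_n(A)+\sum_{\substack{\text{chains }K\subseteq F_n\\K\ne\emptyset}}\beta^{|K|}\,\delta_{y_n}\delta_KC\big(b_0+y(A)\big). \tag{5}$$
At depth at most $h$, the differences in the sum have orders $2,\dots,h$. If they are all nonnegative, Theorem 1 gives efficiency.

Conversely, let $j\le h$ be the least order with a negative difference, say $\delta_{y_1}\cdots\delta_{y_j}C(b)<0$. Use $j$ rounds of sizes $1,M,\dots,M$, with load $y_i$ for each APO in round $i$. Take $b_0=b$ and zero APO costs. By (5) and the minimality of $j$, all APOs after the first have nonnegative virtual marginals. For the first APO, $\bar\Delta_1(\emptyset)$ is a polynomial in $M$ with leading term
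$$(\beta M)^{j-1}\,\delta_{y_1}\cdots\delta_{y_j}C(b).$$
It is negative for large $M$, and the breakdown criterion applies. ∎

### I. Proofs for Properties 2–4 in Section V-C

*Property 2.* The function $\Delta_n(T)-\Delta_n(\emptyset)$ is nonnegative and nondecreasing in $y(T)$. So it is a nonnegative combination of indicators of test families. Lemma 3 gives $\pi_n(\emptyset)\ge\beta_n\Delta_n(\emptyset)$, which is the concurrent payoff. The total welfare is $W(\emptyset)$ under both protocols. ∎

*Property 3.* The deletion removes exactly the chains containing both $i$ and $j$. Substitute $e_K$ for $W$. The change in $E_{\mathcal N}[W]$ and expression (2) both equal $-\beta^K$ if $K$ is such a chain, and both vanish otherwise. This proves (2). For submodular $W$ its integrand is nonnegative, so Lemma 1(d) gives the first sign claim.

If $V$ fails Shearer's condition, choose $T_0$ with $\mu_V(T_0)<0$. Give the members of $V$ the loads $1,2,4,\dots$, give $i$ and $j$ load $1/4$, and give all others load $1$. Take $b_0=0$, zero APO costs, and
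$$C(b)=Mb+\big(b-y(T_0)-\tfrac14\big)^+.$$
The linear term adds $My_n$ to every $\bar\Delta_n$, so for large $M$ both protocols have complete equilibria. Distinct subsets of $V$ have distinct integer loads. The integrand in (2) is therefore $1/4$ at $T_0$ and $0$ elsewhere, so (2) is negative. ∎

*Property 4.* Fix an integer $s\ge2$. Take unit loads, $b_0=c_n=0$, and
$$C(b)=\max\{(s^2-2)b,\ s^2b-1\}.$$
The kink is at $1/2$, so rounding it leaves all relevant values unchanged. We have $W(\emptyset)=Ns^2-1$ and $\Delta_n(R)=s^2-\mathbf 1\{R=\emptyset\}$. Hence
$$\bar\Delta_n(A)=s^2-\mathbf 1\{A=\emptyset\}\,Z(F_n).$$

Under sequential or concurrent bargaining, $Z(F_n)\le1$. Each APO earns at least $(s^2-1)/2$, so the MNO's share is at most $1/2+1/(2s^2)$. Choose $s$ with $1/(2s^2)\le\varepsilon$.

Now use rounds of sizes $M$, $2s+2$ and $2s+2$. In these rounds $Z(F_n)$ equals $s^2$, $-s$ and $1$, respectively. All virtual marginals are nonnegative, so the equilibrium is unique and complete. The respective APO payoffs are $0$, $(s^2+s)/2$ and $(s^2-1)/2$. Their total does not depend on $M$, so the MNO's share tends to $1$ as $M\to\infty$.

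Finally, let $R\ne\emptyset$, and choose $i\in R$ in the earliest round that $R$ meets. Then
$$U(\{i\})=U(\emptyset)-\tfrac12\sigma_i(\emptyset)\le U(\emptyset).$$
Add the other members of $R$ one at a time. Each addition loses welfare $s^2$ and saves a payoff of at most $(s^2+s)/2\le s^2$. It changes no other payoff, because every APO that observes it has already observed the failure of $i$. Hence $U(R)\le U(\emptyset)$. ∎
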